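\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\mbox{}\hspace*{\fill}\rule{4pt}{5pt}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Lifetimes of Stationary Equilibria\\ in Large Finite Markovian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary equilibrium (SE) of a nonatomic game is commonly read as the long-run state of the corresponding $n$-player game. We determine when exact equilibria of the finite game support this reading. Our games are discounted, with finitely many individual states, smooth primitives, and positive transition probabilities. States are public, actions are hidden, and strategies depend on the public history. The SE is strict, and its linearization meets the nondegeneracy conditions of Blanchard and Kahn. No monotonicity, potential, or contraction is assumed. If there are at least as many stable roots as the state distribution has degrees of freedom, some exact equilibrium stays near the SE for a time exponential in $n$. If there are fewer, every equilibrium leaves a fixed neighborhood in expected time $O(\sqrt n)$, and an example attains this order. If the two numbers agree, all equilibria with expected stay at least $n$ follow one linear feedback rule, up to an average error $O(1/n)$. The short-lived case occurs in a monotone Cournot industry with a unique SE, even though that SE can last exponentially long when firms do not observe one another.
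\end{abstract}

\newpage

\section{Introduction}\label{introduction}

Dynamic competition among many players is often studied through a nonatomic game (NG), and in particular through the NG's stationary equilibria (SEs). An SE consists of an action plan that depends on a player's own state alone, together with a state distribution that this plan reproduces in every period. The distribution is then reported as the long-run shape of the industry under study. The real industry, however, has finitely many firms. Its state distribution receives a sampling shock in every period, and firms that see the shock may react to it.

The usual justification for SEs is an approximation theorem. Yang \cite{Y17}, for instance, proved under weak continuity conditions that the SE plan is an $\epsilon$-equilibrium of all large finite games whose initial states are sampled from the SE distribution. He observed that the plan can be used whatever players know about one another, and suggested that they can go on using it indefinitely. Such theorems leave the long run open, for two reasons. Discounted payoffs are determined, up to $\epsilon$, by a bounded number of periods. Also, the small gains that an $\epsilon$-equilibrium forgoes are pursued in an exact equilibrium, and the effects of this pursuit can accumulate. We therefore ask: \emph{for how long can an exact equilibrium of the $n$-player game keep the population near a given SE?}

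We answer this question for smooth games with a finite state space $S$ and positive transition probabilities, in which states are observed and actions are not. Strategies may be mixed and asymmetric, and may depend on the whole public history, including public random signals. The SE is assumed strict. Linearize the NG's equilibrium conditions around it, and let $\nu$ be the number of characteristic roots inside the unit circle. Assume, as Blanchard and Kahn \cite{BK80} do, a rank condition, and assume that no root lies on the circle. Then $\nu$ settles the matter.
\begin{itemize}
\item If $\nu\geq |S|-1$, some exact equilibrium stays near the SE for a time exponential in $n$. When $\nu=|S|-1$, it can be taken to be stationary and Markov (Theorem~\ref{persist}).
\item If $\nu<|S|-1$, every equilibrium leaves a fixed neighborhood of the SE in expected time $O(\sqrt n)$. To stay much longer, players must accept an average regret of order at least $1/n$ (Theorem~\ref{escape}).
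\item If $\nu=|S|-1$, every equilibrium whose expected stay is at least $n$ responds to the observed state distribution by the same linear rule, up to an average error $O(1/n)$ (Theorem~\ref{feedback}).
\end{itemize}

One might expect a logarithmic bound in the second case, since an unstable system amplifies shocks of size $n^{-1/2}$ at a geometric rate. That bound is false. A small probability of a collective change of regime shifts expectations, and it can do so by just enough to cancel the shocks. Proposition~\ref{sharp} uses this effect to attain the order $\sqrt n$. The second case also occurs in standard models. Proposition~\ref{cournot} finds it in a monotone Cournot industry with a unique SE, in which a firm's state transitions do not involve the other firms. There the SE can last exponentially long when firms see only their own states, but it lasts $O(\sqrt n)$ periods in every equilibrium once states are public.

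Our main contribution is thus a necessary and sufficient condition, computable from the NG alone, for a strict and nondegenerate SE to be a long-lived outcome of exact finite-player equilibrium. The main obstacle is that nothing is known about the regularity of these equilibria. They need not be unique or continuous in the state distribution, and they may single out individual players. We show that population averages nevertheless satisfy the linearized equations up to second-order errors, in a norm that sums over the entire stay near the SE.

Section~\ref{literature} reviews earlier work and Section~\ref{setup} lists the primitives. Sections~\ref{nonatomic} and~\ref{finite} describe the nonatomic and finite games. The theorems are stated in Section~\ref{results} and the two examples in Section~\ref{examples}. Section~\ref{discussion} discusses the role of observation, and Section~\ref{conclusion} concludes. All proofs are in the appendices.

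\section{Literature Survey}\label{literature}

SEs go back to Jovanovic and Rosenthal \cite{JR88} and Hopenhayn \cite{H92}. That they yield approximate equilibria of finite games was shown in various settings by Weintraub, Benkard, and Van Roy \cite{WBV08}, Adlakha, Johari, and Weintraub \cite{AJW15}, and Yang \cite{Y17}. For long-run averages and estimates that are uniform in time, see Cohen and Zell \cite{CZ24} and Cohen and Huffman \cite{CH25}. In these results the strategy is supplied by the limit model.

A second line of work starts from exact equilibria. On a fixed horizon, Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL19} proved convergence under the monotonicity condition of Lasry and Lions \cite{LL07}, and Lacker \cite{L20} identified limits without it. H\"ofer, Soner, and Y{\i}lmaz \cite{HSY25} treated discrete games without monotonicity and obtained convergence in short time. For long horizons, Tangpi and Zhang \cite{TZ26} proved convergence of ergodic equilibria, and Cohen and Zitridis \cite{CZ26} proved turnpike estimates for finitely many players. These two papers concern open-loop equilibria under displacement monotonicity. Cardaliaguet and Rainer \cite{CR20} showed that history-dependent equilibria of ergodic games can have other limits.

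Local stability without monotonicity has been studied within the limit model, for instance by Cirant and De Bernardi \cite{CD25}. Closest in spirit to our question are Hajek and Livesay \cite{HL19}. In a two-state example, they singled out the saddle points as the stable stationary solutions. They also conjectured that stability under the best-response map determines the finite-horizon limits of Markov perfect equilibria. We do not address that conjecture. We know of no earlier criterion for whether exact equilibria of large finite games can stay near a given SE.

Several of our tools are borrowed. The root count is due to Blanchard and Kahn \cite{BK80}, and Klein \cite{K00} gave the version for singular systems. It is routinely applied to linearized economies with a continuum of agents, as in Reiter \cite{R09}. The orthogonality argument that limits the average influence of a player comes from Fudenberg, Levine, and Pesendorfer \cite{FLP98} and Al-Najjar and Smorodinsky \cite{AS00}. Our fixed-point map is modeled on the Lyapunov--Perron construction of stable manifolds. Exponential exit times are classical when the population's law of motion is given; see Bena\"im and Weibull \cite{BW03}. Here that law is itself an unknown.

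\section{Model Primitives}\label{setup}

Periods are $t=1,2,\ldots$, and payoffs are discounted by $\alpha\in(0,1)$. A player's state lies in a finite set $S$ with $|S|\geq2$. His action lies in a compact convex set $X\subset\R^d$. The joint state-action distribution $\mu$ of the population acts through finitely many moments,
\[
z=\int_{S\times X}\phi(s,x)\,\mu(ds,dx)\in\R^l .
\]
We call $z$ the \emph{environment}. It lies in the convex hull $Z$ of $\phi(S\times X)$. Without loss of generality, the first $|S|$ coordinates of $\phi$ are the indicators of the states, so that $z$ includes the state distribution.

A player in state $s$ who takes action $x$ in environment $z$ earns $\psi(s,x,z)$ and moves to state $s'$ with probability $p(s'|s,x,z)$. Two assumptions hold throughout.
\begin{itemize}
\item[(A1)] The functions $\phi$, $\psi$, and $p$ are three times continuously differentiable in $(x,z)$ on an open set containing $X\times Z$.
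\item[(A2)] On that set, $p(\cdot|s,x,z)$ is a probability vector whose entries are at least some $p_0>0$.
\end{itemize}

\section{The Nonatomic Game}\label{nonatomic}

Consider a plan $x^*:S\to X$, a distribution $\sigma^*$ on $S$, and a vector $v^*\in\R^S$. Let $z^*=\sum_s\sigma^*(s)\phi(s,x^*(s))$ and
\begin{equation}\label{delta}
\Delta(s,x,z)=\psi(s,x,z)+\alpha\sum_{s'}p(s'|s,x,z)v^*(s')-v^*(s).
\end{equation}
The triple is an SE when, for all $s$ and $s'$,
\[
\max_{x\in X}\Delta(s,x,z^*)=\Delta(s,x^*(s),z^*)=0,\qquad
\sigma^*(s')=\sum_s\sigma^*(s)\,p(s'|s,x^*(s),z^*).
\]
By (A2), $\sigma^*(s)\geq p_0$. The SE is \emph{strict} when each $x^*(s)$ is the only maximizer, lies in the interior of $X$, and has a negative definite Hessian. By compactness, there is then a $c>0$ with
\begin{equation}\label{strict}
\Delta(s,x,z^*)\leq-c\,|x-x^*(s)|^2,\qquad s\in S,\ x\in X.
\end{equation}

We now linearize the NG around a strict SE. Let $\R^S_0$ be the set of vectors in $\R^S$ whose entries sum to zero. Perturbations of the distribution, the plan, and the values form a vector
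\[
y=(m,a,w)\in Y=\R^S_0\times(\R^d)^S\times\R^S .
\]
Subscripts $x$ and $z$ denote derivatives, and a star denotes evaluation at $(s,x^*(s),z^*)$. We write $(p^*w)(s)=\sum_{s'}p^*(s'|s)w(s')$, and define $p_x^*w$ likewise. The first-order changes in the environment and in the next state distribution are
\begin{align*}
\zeta(m,a)&=\sum_s\big[m(s)\phi^*(s)+\sigma^*(s)\phi^*_x(s)a(s)\big],\\
A(m,a)(s')&=\sum_s\Big\{m(s)p^*(s'|s)+\sigma^*(s)\big[p^*_x(s'|s)a(s)+p_z^*(s'|s)\zeta(m,a)\big]\Big\}.
\end{align*}
The linearized law of motion, first-order condition, and Bellman equation are
\begin{equation}\label{linear}
\begin{aligned}
m_{t+1}-A(m_t,a_t)&=0,\\
\Delta^*_{xx}(s)a_t(s)+\Delta^*_{xz}(s)\zeta(m_t,a_t)+\alpha(p^*_xw_{t+1})(s)&=0,\qquad s\in S,\\
\Delta^*_z(s)\zeta(m_t,a_t)+\alpha(p^*w_{t+1})(s)-w_t(s)&=0,\qquad s\in S.
\end{aligned}
\end{equation}
Write the left-hand side as $Ly_{t+1}-My_t$, where $L$ and $M$ are linear maps of $Y$. The \emph{roots} of the SE are the zeros of $\chi(\lambda)=\det(\lambda L-M)$. The SE is \emph{hyperbolic} when no root has modulus one. In that case, let $\nu$ be the number of roots of modulus less than one, counted with multiplicity.

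Let $Y^-$ be the space of initial values of bounded solutions of~(\ref{linear}). Its dimension is $\nu$, by Lemma~\ref{split} in Appendix~\ref{app-common}. Let $\pi(m,a,w)=m$. A hyperbolic SE is called
\begin{itemize}
\item \emph{saddle-stable} when $\pi:Y^-\to\R^S_0$ is onto;
\item \emph{determinate} when this map is onto and one-to-one;
\item \emph{explosive} when it is one-to-one but not onto.
\end{itemize}
Saddle-stability means that every disturbance of the state distribution can be absorbed along some path of~(\ref{linear}). For a determinate SE, the points of $Y^-$ satisfy $a=Fm$ for a unique linear map $F$.

We call the SE \emph{regular} when it is hyperbolic and $\pi:Y^-\to\R^S_0$ has the largest rank that the dimensions allow. These are the usual nondegeneracy conditions of the Blanchard--Kahn theory. A regular SE is saddle-stable if $\nu\geq|S|-1$, determinate if $\nu=|S|-1$, and explosive if $\nu<|S|-1$.

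\section{Finite-player Games}\label{finite}

In the game $\Gamma_n$, the initial states of the $n$ players are sampled independently from $\sigma^*$. We write $\av{f_i}=n^{-1}\sum_{i=1}^nf_i$ for averages over players. At the start of period $t$, everyone sees all the states $s_{it}$ and an independent signal that is uniform on $[0,1]$. Let ${\cal F}_t$ be generated by the states and signals seen so far, and let $\E_t$ and $\Prob_t$ be conditional on it. Players then choose actions $x_{it}$, and the environment is $z_t=\av{\phi(s_{it},x_{it})}$. Unlike in \cite{Y17}, a player counts toward his own environment. The next states are drawn independently from $p(\cdot|s_{it},x_{it},z_t)$. Neither the others' actions nor realized payoffs are observed.

In a \emph{public profile}, players draw their actions independently from ${\cal F}_t$-measurable lotteries. Let $U_{it}$ be player $i$'s continuation payoff in excess of its SE value. By telescoping~(\ref{delta}),
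\begin{equation}\label{excess}
U_{it}=\E_t\sum_{j\geq0}\alpha^j\psi(s_{i,t+j},x_{i,t+j},z_{t+j})-v^*(s_{it})
=\E_t\sum_{j\geq0}\alpha^j\Delta(s_{i,t+j},x_{i,t+j},z_{t+j}).
\end{equation}
Let $Q_{it}(x)$ be the same quantity when he uses $x$ in period $t$ and follows the profile afterwards. His regret and the population's regret are
\[
g_{it}=\max_{x\in X}Q_{it}(x)-U_{it},\qquad g_t=\av{g_{it}}.
\]
An \emph{equilibrium} is a public profile in which every $g_{it}$ vanishes almost surely. By (A2) and the one-shot deviation principle, this is the same as a Nash equilibrium in public strategies, with no restriction on deviations. The notion covers all Markov perfect equilibria. It also covers the outcomes of all pure Nash equilibria, since the past actions of a pure strategy can be read off the public history.

For $\eta>0$, define the \emph{lifetime} of the SE under a public profile, and the average regret during that lifetime, by
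\begin{equation}\label{lifetime}
\tau=\min\{t\geq1:\ |\E_tz_t-z^*|>\eta\},\qquad
\epsilon=\frac1{\E\tau}\,\E\sum_{t<\tau}g_t .
\end{equation}
When actions are pure, $\E_tz_t$ is $z_t$ itself. We always take $\eta<p_0$. In each period, all players land in the same state with probability at least $p_0^n$. Hence
\begin{equation}\label{trivial}
\E\tau\leq1+p_0^{-n}.
\end{equation}

\section{Main Lifetime Results}\label{results}

\subsection{Persistence of Saddle-stable Equilibria}\label{sec-persist}

Our first result says that the exponential order in~(\ref{trivial}) can be reached in exact equilibrium.

\begin{theorem}\label{persist}
Suppose the SE is strict and saddle-stable. For every $\eta\in(0,p_0)$ there is a $c>0$ such that, for all large $n$, the game $\Gamma_n$ has an equilibrium with
\[
\Prob(\tau\leq T)\leq Te^{-cn},\qquad T=1,2,\ldots.
\]
In this equilibrium all players use the same strategy, which depends only on the player's current state and the history of empirical state distributions. If the SE is determinate, the strategy can be taken to depend only on the player's current state and the current empirical state distribution.
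\end{theorem}

Away from the SE, nothing beyond (A1) and (A2) is required. The game may have other SEs, and best responses elsewhere may call for mixing. The proof determines play near the SE and play far from it through a single fixed point.

\subsection{Escape from Explosive Equilibria}\label{sec-escape}

The next result applies to every public profile, whether or not it is an equilibrium.

\begin{theorem}\label{escape}
Suppose the SE is strict and explosive. There are $\eta_0>0$, $c>0$, and $n_0$ such that, for all $\eta\leq\eta_0$ and $n\geq n_0$, every public profile of $\Gamma_n$ satisfies
\begin{equation}\label{tradeoff}
\frac1{\E\tau}+\sqrt\epsilon\ \geq\ \frac c{\sqrt n}.
\end{equation}
In particular, every equilibrium has $\E\tau\leq\sqrt n/c$. The same holds for any law of the initial states.
\end{theorem}

At an explosive SE, sampling noise has a component of size $n^{-1/2}$ that no bounded path of~(\ref{linear}) absorbs. Inequality~(\ref{tradeoff}) shows that there are only two ways to offset it. Players can depart from their best responses, which costs the square of the departure. Or they can face a positive probability that the population will leave the neighborhood. Section~\ref{examples} shows that each way can work alone.

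Theorems~\ref{persist} and~\ref{escape}, together with~(\ref{trivial}), give the following classification.

\begin{corollary}\label{dichotomy}
Suppose the SE is strict and regular, and fix a sufficiently small $\eta>0$. Let $T_n$ be the supremum of $\E\tau$ over the equilibria of $\Gamma_n$. There are $c,C>0$ such that, for all large $n$,
\[
e^{cn}\leq T_n\leq e^{Cn}\quad\mbox{if }\nu\geq|S|-1,\qquad\qquad
T_n\leq C\sqrt n\quad\mbox{if }\nu<|S|-1.
\]
\end{corollary}

\subsection{Behavior in Long-lived Equilibria}\label{sec-feedback}

Let $m_t$ be the empirical state distribution minus $\sigma^*$. Let $a_t(s)$ be the average of $\E_tx_{it}-x^*(s)$ over the players in state $s$, with $a_t(s)=0$ when there are none.

\begin{theorem}\label{feedback}
Suppose the SE is strict and determinate. There are $\eta_0>0$, $C$, and $n_0$ such that, for all $\eta\leq\eta_0$ and $n\geq n_0$, every equilibrium of $\Gamma_n$ satisfies
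\[
\frac1{\E\tau}\,\E\sum_{t<\tau}\Big(|a_t-Fm_t|+|z_t-z^*|^2\Big)\leq C\Big(\frac1n+\frac1{\E\tau}\Big).
\]
\end{theorem}

When $\E\tau\geq n$, as in Theorem~\ref{persist}, the fluctuations have size $n^{-1/2}$ and the average response to them is $Fm_t$ up to $O(1/n)$. The finite game may have many equilibria, but the long-lived ones agree to first order in the fluctuations.

\section{Two Competitive Situations}\label{examples}

In both situations, $\alpha\in(0,1)$ is arbitrary, $S=\{-1,1\}$, and $X=[-1/2,1/2]$. The environment records the state distribution and the mean action $\bar x$. We write $\bar s$ for the mean state.

\subsection{A Cournot Industry}

All quantities here are measured from their normal levels. A firm's output is $\kappa s+x$, where $\kappa s$ comes from inherited capacity and $x$ from new investment. Investment makes high capacity more likely in the next period, and the price margin falls linearly with mean output:
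\begin{equation}\label{cournot-def}
\psi=-(\kappa s+x)(\kappa\bar s+\bar x)-\frac\beta2x^2,\qquad p(s'|s,x,z)=\frac{1+s'x}2 .
\end{equation}
This game is monotone in the sense of \cite{LL07}. Indeed, if $\mu$ and $\mu'$ induce $z$ and $z'$, then $\int[\psi(\cdot,z)-\psi(\cdot,z')]\,d(\mu-\mu')$ is minus the squared difference of their mean outputs.

\begin{proposition}\label{cournot}
Let $1<\kappa<1/\alpha$ and $0<\beta<(\kappa-1)(1-\alpha\kappa)$. Fix a sufficiently small $\eta$. Then there are $c,C>0$ for which the following hold for all large $n$.
\begin{itemize}
\item[(i)] The NG has a unique SE. It has $x^*=0$ and is strict and explosive. Thus every equilibrium of $\Gamma_n$ has $\E\tau\leq C\sqrt n$.
\item[(ii)] If all firms follow $x^*$ in $\Gamma_n$, then $\E\tau\geq e^{cn}$ and $\epsilon\leq C/n$.
\item[(iii)] If each firm observes only its own states and actions, the plan $x(s)=-2\kappa s/(2+\beta n)$ is an exact Nash equilibrium, and under it $\E\tau\geq e^{cn}$.
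\end{itemize}
\end{proposition}

High capacity depresses investment so much that next period's capacity overshoots in the other direction. Oscillations of this kind are familiar from competitive growth models; see Benhabib and Nishimura \cite{BN85}. Part (ii) shows that the regret threshold $1/n$ in Theorem~\ref{escape} has the right order. It also shows that an average regret of $O(1/n)$ for the SE plan does not guarantee that any exact equilibrium stays near the SE for more than $O(\sqrt n)$ periods.

\subsection{Stabilization by Rare Regime Changes}

Let $G$ be a smooth odd function with $G(u)=2u$ near zero and $|G(u)|\leq\min(2|u|,1/8)$. Let $f$ be a smooth odd function with $|f|\leq1$ that vanishes on $[-1/4,1/4]$ and equals $1$ on $[3/8,\infty)$. For $\gamma\in\{0,1\}$, put
\begin{equation}\label{peso-def}
\psi=-\frac{x^2}2+\frac\gamma\alpha\,s\,f(\bar x),\qquad
p(s'|s,x,z)=\frac{1+s'\big[x+G(\bar s)(1-f(\bar x)^2)\big]}2 .
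\end{equation}
The two games coincide whenever $|\bar x|\leq1/4$.

\begin{proposition}\label{sharp}
In both games, the plan $x^*=0$ and the uniform distribution form a strict and explosive SE. Fix a sufficiently small $\eta$. There are $c,C>0$ such that, for all large $n$, the game with $\gamma=1$ has an equilibrium with $\E\tau\geq c\sqrt n$, whereas every equilibrium of the game with $\gamma=0$ has $\E\tau\leq C\log n$.
\end{proposition}

So the order $\sqrt n$ in Theorem~\ref{escape} cannot be lowered, and the lifetime of an explosive SE is not determined by the primitives at nearby environments. In the first equilibrium, the public signal occasionally starts a permanent boom or slump. The anticipation of this event leads players to cancel each sampling shock. That a rare event can shape behavior long before it occurs is known as the peso problem; see Krasker \cite{K80}.

\section{Discussion}\label{discussion}

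Our results do not conflict with the theorems of Yang \cite{Y17}, which concern discounted payoffs and allow more general spaces. They do show that what players observe, though immaterial for those theorems, can decide the long run. In Proposition~\ref{cournot}, making states public cuts the lifetime from exponential to $O(\sqrt n)$.

Observation can also be what keeps an SE alive. Keep the transitions in~(\ref{peso-def}) and take $\psi=-(x+G(\bar s))^2/2$. The plan $x^*=0$ is again part of an SE. If players follow it blindly, the population moves as in the case $\gamma=0$ and leaves in $O(\log n)$ periods. The rule $x=-G(\bar s)$, in contrast, gives everyone the highest possible payoff and is therefore an exact equilibrium. It makes all states independent and uniform, so the lifetime is exponential. Stability of the population under the SE plan is thus neither necessary nor sufficient for a long lifetime in equilibrium. The criterion has to include the players' anticipations, as~(\ref{linear}) does.

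The equilibria of Theorem~\ref{persist} remain equilibria when players see only their own states and the empirical distributions. They also remain equilibria when past actions are seen, because the other players ignore that information. Theorems~\ref{escape} and~\ref{feedback} do use the assumption that actions are hidden.

\section{Concluding Remarks}\label{conclusion}

For a strict and regular SE of a smooth finite-state game with positive transitions, the Blanchard--Kahn root count decides whether exact public equilibria can sustain it for an exponential time or for only $O(\sqrt n)$ periods. In the determinate case, the linearization also describes how every long-lived equilibrium responds to fluctuations.

Several questions remain. We have not treated roots of modulus one, failures of the rank condition, infinite state spaces, or mixed strategies that depend on private histories. Also, Theorem~\ref{escape} bounds the expected length of each visit to an explosive SE, but it does not say how often the population returns.

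\newpage
\noindent{\bf\Large Appendices}\appendix
\numberwithin{equation}{section}

\section{Technical Preliminaries for Section~\ref{results}}\label{app-common}

In Appendices~\ref{app-common} to~\ref{app-escape}, the letters $C$ and $c$ denote positive constants that depend only on the primitives and the SE. They may change from line to line, and the same convention applies to $O(\cdot)$. The first lemma is the standard decomposition of a linear expectations system.

\begin{lemma}\label{split}
For a hyperbolic SE, $\dim Y^-=\nu$. There are a complement $Y^+$ of $Y^-$, an inner product on $Y$ that makes the two orthogonal, a number $\theta\in(0,1)$, linear maps $\Phi$ of $Y^-$ and $\Psi$ of $Y^+$ of norm at most $\theta$, and an invertible linear map $\Theta$ of $Y$, such that
\begin{equation}\label{normal}
\Theta(L\bar y-My)=(\bar y^--\Phi y^-)+(\Psi\bar y^+-y^+),\qquad y,\bar y\in Y.
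\end{equation}
Here superscripts denote the components in $Y^-$ and $Y^+$.
\end{lemma}
\noindent{\bf Proof: }Since $\chi(1)\neq0$, we may put $J=(L-M)^{-1}L$. Then
\[
(L-M)^{-1}(L\bar y-My)=J\bar y-(J-I)y,\qquad \chi(\lambda)=\chi(1)\det(I+(\lambda-1)J).
\]
So the roots are the numbers $1-1/\omega$, where $\omega$ is a nonzero eigenvalue of $J$. Such a root lies inside the unit circle when $\mbox{Re}\,\omega>1/2$, on it when $\mbox{Re}\,\omega=1/2$, and outside otherwise. Let $Y_1$ and $Y^+$ be the real spectral subspaces of $J$ for $\mbox{Re}\,\omega>1/2$ and $\mbox{Re}\,\omega<1/2$. Then $Y=Y_1\oplus Y^+$ and $\dim Y_1=\nu$.

Let $\Phi=I-J^{-1}$ on $Y_1$ and $\Psi=(J-I)^{-1}J$ on $Y^+$. Both have spectral radius below one, so both are strict contractions for suitable inner products. Let $\Theta$ be $(L-M)^{-1}$, followed by $J^{-1}$ on $Y_1$ and by $(J-I)^{-1}$ on $Y^+$. This gives~(\ref{normal}) with $Y_1$ in place of $Y^-$. A bounded solution of~(\ref{linear}) has $y_1^+=\Psi^jy^+_{1+j}$ for all $j$, so $y_1^+=0$. Conversely, each $y\in Y_1$ starts the bounded solution $\Phi^{t-1}y$. Hence $Y_1=Y^-$.\qed

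The second lemma concerns one period of $\Gamma_n$. Fix states $s_i$ and pure actions $x_i$, with environment $z$. Put $\tilde z=z-z^*$ and $b_i=x_i-x^*(s_i)$. Let $\sigma$ be the empirical state distribution and $m=\sigma-\sigma^*$. Let $a(s)$ be the average of $b_i$ over the players in state $s$, or zero if there are none.

The \emph{outcome} of the period consists of the next states $s_i'$ and the next signal, and $m'$ is the next value of $m$. Let $U_1,\ldots,U_n\in\R$ and $W\in\R^S$ be arbitrary bounded measurable functions of the outcome. Put
\[
\bar w=\E W,\qquad e_i=U_i-W(s_i'),\qquad q=\av{|b_i|^2}+|\tilde z|^2+\E|W|^2+\frac1n .
\]
If player $i$ switches to $x$, the environment becomes $z^i(x)=z+[\phi(s_i,x)-\phi(s_i,x_i)]/n$. Let $\Lambda_i(x)$ be the density of the new law of the outcome with respect to the old one, and let
\[
Q_i(x)=\Delta(s_i,x,z^i(x))+\alpha\,\E[\Lambda_i(x)U_i].
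\]

\begin{lemma}\label{period}
For a strict SE, the following hold.
\begin{itemize}
\item[(a)] $|\tilde z-\zeta(m,a)|+|\E m'-A(m,a)|\leq Cq$.
\item[(b)] $\Lambda_i(x)\leq C$, and $\|Q_i-\Delta(s_i,\cdot,z^*)\|_{C^2(X)}\leq C(|\tilde z|+\E|U_i|+1/n)$.
\item[(c)] $\av{\big|Q_i(x_i)-\Delta_z^*(s_i)\tilde z-\alpha(p^*\bar w)(s_i)-\alpha\E e_i\big|}\leq Cq$.
\item[(d)] $\av{\big|\nabla Q_i(x_i)-\Delta^*_{xx}(s_i)b_i-\Delta^*_{xz}(s_i)\tilde z-\alpha(p_x^*\bar w)(s_i)\big|}\leq C\big(q+\E\av{|e_i|}\big)$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof: }(a) We have $|m|^2\leq|\tilde z|^2\leq q$. Also $|a(s)|^2\leq Cq$. This follows from Jensen's inequality when $\sigma(s)\geq p_0/2$, and from $q\geq|m|^2\geq p_0^2/4$ otherwise. Expand
\[
z=\av{\phi(s_i,x_i)},\qquad \sigma^*(s')+\E m'(s')=\av{p(s'|s_i,x_i,z)}
\]
to first order in $b_i$ and $\tilde z$. The remainders are $O(q)$. Replacing $\sigma(s)$ by $\sigma^*(s)$ in the first-order terms costs $O(|m|(|a|+|\tilde z|))=O(q)$. This proves the bound on $\tilde z-\zeta(m,a)$. That bound and the invariance of $\sigma^*$ give the other.

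(b) The function $\log\Lambda_i(x)$ is a sum of $n$ log-ratios of transition probabilities. By (A1) and (A2), player $i$'s term has $C^2(X)$ norm at most $C$. Every other term depends on $x$ only through $z^i(x)$, and has norm at most $C/n$. Hence $\Lambda_i$ has $C^2(X)$ norm at most $C$, for every outcome. Finally, $\Delta(s_i,\cdot,z^i(\cdot))$ is within $C(|\tilde z|+1/n)$ of $\Delta(s_i,\cdot,z^*)$ in that norm.

(c) Fix $s'$. The variables $\iota_i(s')={\bf 1}(s_i'=s')-p(s'|s_i,x_i,z)$, for $i=1,\ldots,n$, are independent and centered, with variances at most one. Bessel's inequality gives $\sum_i(\E[\iota_i(s')W(s')])^2\leq\E|W|^2$. So the numbers $\gamma_i=\sum_{s'}|\E[\iota_i(s')W(s')]|$ satisfy
\begin{equation}\label{bessel}
\av{\gamma_i}\leq Cn^{-1/2}(\E|W|^2)^{1/2}\leq Cq .
\end{equation}
For any function $f$ on $S$,
\begin{equation}\label{decouple}
\E[f(s_i')W(s_i')]=\sum_{s'}f(s')\,p(s'|s_i,x_i,z)\,\bar w(s')+O(\gamma_i\max|f|).
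\end{equation}
Take $f=1$. Replacing $p(s'|s_i,x_i,z)$ by $p^*(s'|s_i)$ costs $O((|b_i|+|\tilde z|)|\bar w|)$, whose average over $i$ is $O(q)$. Since $\Delta^*=0$ and $\Delta_x^*=0$, we also have $\Delta(s_i,x_i,z)=\Delta_z^*(s_i)\tilde z+O(|b_i|^2+|\tilde z|^2)$. With~(\ref{bessel}) and $U_i=W(s_i')+e_i$, this proves (c).

(d) At $x_i$, the first term of $Q_i$ has gradient $\Delta^*_{xx}(s_i)b_i+\Delta^*_{xz}(s_i)\tilde z+O(|b_i|^2+|\tilde z|^2+1/n)$. Moreover $\nabla\Lambda_i(x_i)=f_i(s_i')+\phi_x(s_i,x_i)^\top\xi$, where
\[
f_i(s')=\frac{p_x(s'|s_i,x_i,z)}{p(s'|s_i,x_i,z)},\qquad
\xi=\frac1n\sum_{j=1}^n\frac{p_z(s_j'|s_j,x_j,z)}{p(s_j'|s_j,x_j,z)} .
\]
The summands of $\xi$ are bounded, independent, and centered. Thus $|\xi|\leq C$ and $\E|\xi|^2\leq C/n$, so that $\E|U_i\xi|\leq\E[|W||\xi|]+C\E|e_i|\leq C(q+\E|e_i|)$. Next, $\E[f_i(s_i')U_i]$ differs from $\E[f_i(s_i')W(s_i')]$ by $O(\E|e_i|)$. By~(\ref{decouple}), the latter equals
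\[
(p_x^*\bar w)(s_i)+O\big(\gamma_i+(|b_i|+|\tilde z|)|\bar w|\big).
\]
Averaging the errors over $i$ proves (d).\qed

\section{Technical Developments in Section~\ref{sec-persist}}\label{app-persist}

We use the theorem of Fan \cite{F52} and Glicksberg \cite{G52}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.\medskip

\noindent{\bf Proof of Theorem~\ref{persist}: }Let $K=Y^-\cap\ker\pi$, and let $\Pi$ be the orthogonal projection of $Y^-$ onto $K$. By saddle-stability, $\pi$ maps the orthogonal complement of $K$ in $Y^-$ bijectively onto $\R^S_0$. Let $R$ be the inverse map. Then
\begin{equation}\label{coordinates}
y=\Pi y+R\pi y,\qquad y\in Y^-.
\end{equation}
We shall choose a small $r>0$ and then a large $n$, with $1/n\leq r^2$ in particular.\medskip

\noindent{\it Step 1: Nodes.} A node $h$ is a finite sequence of empirical distributions of $n$ states. Its successors $h'$ append one more distribution. Let $m(h)$ be its last entry minus $\sigma^*$. Define $\hat y(h)\in Y^-$ by $\hat y(h)=Rm(h)$ at nodes of length one, and by
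\begin{equation}\label{filter}
\hat y(h')=\Pi\Phi\hat y(h)+Rm(h')=\Phi\hat y(h)+R\big[m(h')-\pi\Phi\hat y(h)\big].
\end{equation}
Call $h$ \emph{inner} if $|\hat y|\leq r$ at $h$ and at all its predecessors, and \emph{outer} otherwise.

When the SE is determinate, $K=\{0\}$ and we use fewer nodes. A node is then a single empirical distribution, every node is a successor of every node, $\hat y(h)=Rm(h)$, and $h$ is inner if $|\hat y(h)|\leq r$. Formula~(\ref{filter}) still holds. The rest of the proof covers both cases. For small $r$, every state has a share of at least $p_0/2$ at an inner node.\medskip

\noindent{\it Step 2: Unknowns.} At an inner node, the unknowns are $y^+(h)\in Y^+$ and $k(h)\in K$, subject to
\begin{equation}\label{balls}
|y^+(h)|\leq r^{7/4},\qquad |k(h)|\leq r^{3/2}.
\end{equation}
They determine
\[
y(h)=\hat y(h)+k(h)-R\pi y^+(h)+y^+(h)=(m(h),a(h),w(h)).
\]
A player in state $s$ is assigned the action $x(h,s)=x^*(s)+a(h,s)$, which lies in $X$ for small $r$.

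Let $D=\max|\Delta|/(1-\alpha)$, with the maximum taken over $S\times X\times Z$. At an outer node, the unknowns are a lottery on $X$ and a number $w(h,s)\in[-D,D]$ for each occupied state $s$. We put $w(h,s)=0$ for unoccupied states. For small $r$, the bound $|w(h,s)|\leq D$ holds at inner nodes too. With the weak topology on lotteries, the unknowns range over a compact convex product set.

Given the unknowns, consider a player in state $s$ at node $h$ who uses $x$ while the others act as assigned. Let $Q(h,s,x)$ be his expectation of $\Delta(s,x,z)+\alpha w(h',s')$. It is jointly continuous in $x$ and the unknowns, and $|Q|\leq D$.\medskip

\noindent{\it Step 3: Inner nodes are rarely left.} Let $h$ be inner. Then $|y(h)-\hat y(h)|\leq Cr^{3/2}$ and $|z-z^*|\leq Cr$. By~(\ref{normal}), $M\hat y=L\Phi\hat y$, so the first block of $M\hat y$ is $\pi\Phi\hat y$. Lemma~\ref{period}(a), with $W=0$, now gives $\E m(h')=\pi\Phi\hat y(h)+O(r^{3/2})$. By~(\ref{filter}),
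\[
|\hat y(h')|\leq\theta r+Cr^{3/2}+C\,|m(h')-\E m(h')|.
\]
For small $r$, Hoeffding's inequality shows that
\begin{equation}\label{exit}
\Prob(h'\mbox{ is outer})\leq Ce^{-cr^2n},
\end{equation}
whatever the unknowns are. The same bound holds for the probability that the initial node is outer. We take $n$ so large that the right-hand side is at most $r^2$.\medskip

\noindent{\it Step 4: The fixed point.} At an inner node $h$, let $\bar y(h)=\E[y(h')\mid h'\mbox{ is inner}]$. Define the defect
\[
d(h)=\Big(0,\ \big(\nabla Q(h,s,x(h,s))\big)_{s\in S},\ \big(Q(h,s,x(h,s))-w(h,s)\big)_{s\in S}\Big)\in Y,
\]
and the remainder $\rho(h)=\Theta[L\bar y(h)-My(h)-d(h)]$. Both are continuous in the unknowns.

Apply Lemma~\ref{period} with $W=w(h')$ and $U_i=W(s_i')$. Then $e_i=0$, and $q\leq Cr^2$ by Step 3. Players in the same state have the same errors in parts (c) and (d), and each state has a share of at least $p_0/2$. So these errors are $O(r^2)$ for each state. Conditioning on $h'$ being inner changes the means of $m(h')$ and $w(h')$ by $O(r^2)$. These are the only components on which $L$ depends. Comparing parts (a), (c), and (d) with~(\ref{linear}), we obtain
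\begin{equation}\label{remainder}
|\rho(h)|\leq Cr^2 .
\end{equation}

Now update the unknowns. At an outer node, allow any lottery on the maximizers of $Q(h,s,\cdot)$, and let the new $w(h,s)$ be the maximum. At inner nodes, let
\begin{align}
y^+_{\rm new}(h)&=\Psi\bar y^+(h)-\rho^+(h),\label{up-plus}\\
k_{\rm new}(h')&=\Pi\big[\Phi(y^-(h)-\hat y(h))+\rho^-(h)\big].\label{up-k}
\end{align}
In~(\ref{up-k}), $h$ is the immediate predecessor of $h'$. We put $k_{\rm new}=0$ at nodes of length one, and everywhere if $K=\{0\}$. By~(\ref{remainder}),
\[
|y^+_{\rm new}|\leq\theta r^{7/4}+Cr^2,\qquad |k_{\rm new}|\leq\theta r^{3/2}+Cr^{7/4}.
\]
So~(\ref{balls}) is preserved for small $r$. The update has a closed graph and nonempty convex values, and hence has a fixed point.\medskip

\noindent{\it Step 5: The defect vanishes.} Consider an inner node $h$ at the fixed point. By~(\ref{normal}) and~(\ref{up-plus}),
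\[
\Theta d(h)=f,\qquad\mbox{where }f=\bar y^-(h)-\Phi y^-(h)-\rho^-(h)\in Y^-.
\]
By~(\ref{filter}) and~(\ref{up-k}), every inner successor $h'$ satisfies
\[
\Pi y^-(h')=\Pi\Phi\hat y(h)+k(h')=\Pi[\Phi y^-(h)+\rho^-(h)].
\]
Hence $\Pi f=0$. By~(\ref{normal}), $\Theta Lf=f$, and so $d(h)=Lf$. The first block of $d(h)$ is zero, while that of $Lf$ is $\pi f$. Hence $\pi f=0$. By~(\ref{coordinates}), $f=0$, and therefore $d(h)=0$.\medskip

\noindent{\it Step 6: Verification.} At an inner node, $x(h,s)$ is thus a critical point of $Q(h,s,\cdot)$, and it lies within $Cr$ of $x^*(s)$. By Lemma~\ref{period}(b), $Q(h,s,\cdot)$ is within $Cr$ of $\Delta(s,\cdot,z^*)$ in $C^2(X)$. The latter function is strongly concave on a fixed ball around $x^*(s)$, and is at most $-c$ outside that ball by~(\ref{strict}). For small $r$, it follows that $x(h,s)$ is the global maximizer of $Q(h,s,\cdot)$.

So at every node, inner or outer, the assigned actions maximize $Q(h,s,\cdot)$, and the maximum is $w(h,s)$. Since $w$ is bounded and $\alpha<1$, iteration shows that $w$ equals the excess payoff~(\ref{excess}) of the assigned profile. All regrets therefore vanish, and the profile is an equilibrium of the stated form.

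Finally, take $r$ so small that $|z-z^*|\leq\eta$ at inner nodes. Then $\tau\leq T$ requires a visit to an outer node by period $T$. By~(\ref{exit}), this has probability at most $TCe^{-cr^2n}$, which proves the theorem.\qed

\section{Technical Developments in Sections~\ref{sec-escape} and~\ref{sec-feedback}}\label{app-escape}

Fix any public profile and any law of the initial states. Let $\tilde z_t=z_t-z^*$, and let $m_t$ and $a_t$ be as in Section~\ref{sec-feedback}. Define $w_t=\sum_{j\geq0}(\alpha p^*)^j\Delta_z^*\,\E_t\tilde z_{t+j}\in\R^S$, so that
\begin{equation}\label{w-rec}
w_t(s)=\Delta_z^*(s)\,\E_t\tilde z_t+\alpha(p^*\E_tw_{t+1})(s).
\end{equation}
Put $y_t=(m_t,a_t,w_t)$. For a nonnegative process $f$, write
\[
\|f\|=\E\sum_{t<\tau}f_t .
\]
Let $N=\E\tau$, which is finite by~(\ref{trivial}). Then $\|g\|=N\epsilon$. Both theorems follow from the next estimate.

\begin{proposition}\label{tracking}
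Suppose the SE is strict and hyperbolic, and $\pi$ is one-to-one on $Y^-$. There are $\eta_0>0$ and $n_0$ such that, for $\eta\leq\eta_0$ and $n\geq n_0$,
\[
\big\|\,|\tilde z|^2\big\|\leq C\Big(1+\frac Nn+N\epsilon\Big),\qquad
\big\|\,|y^+|\,\big\|\leq C\Big(1+\frac Nn+N\sqrt\epsilon\Big).
\]
\end{proposition}
\noindent{\bf Proof: }Put $B=1+N/n+\|g\|$, and define
\begin{gather*}
b_{it}=x_{it}-x^*(s_{it}),\qquad e_{it}=U_{it}-w_t(s_{it}),\qquad e_t=\av{|e_{it}|},\qquad u_{it}=\E_t|U_{i,t+1}|,\\
q_t=\E_t\big[\av{|b_{it}|^2}+|\tilde z_t|^2+|w_{t+1}|^2\big]+1/n .
\end{gather*}
These processes, as well as $y_t$ and $g_{it}$, are bounded by $C$. Since $\{t<\tau\}\in{\cal F}_t$, any process with $0\leq f\leq C$ satisfies
\begin{equation}\label{shift}
\big|\,\|\E_tf_{t+1}\|-\|f\|\,\big|=|\E(f_\tau-f_1)|\leq C.
\end{equation}
Let $\vartheta\in\{\alpha,\theta\}$ and $h\geq0$. By~(\ref{shift}), either of the inequalities $f_t\leq\vartheta\E_tf_{t+1}+h_t$ and $\E_tf_{t+1}\leq\vartheta f_t+h_t$ implies $\|f\|\leq C(\|h\|+1)$. The first also implies $f_t^2\leq\vartheta\E_tf_{t+1}^2+h_t^2/(1-\vartheta)$, and hence $\|f^2\|\leq C(\|h^2\|+1)$. We call these implications the \emph{summation rule}.

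We shall apply Lemma~\ref{period} conditionally on ${\cal F}_t$ and the realized period-$t$ actions, with $U_i=U_{i,t+1}$ and $W=w_{t+1}$. This is legitimate because, under a public profile, these depend only on the public history and the outcome. The lemma's function $Q_i$ does not depend on player $i$'s realized action, and $Q_{it}=\E_tQ_i$. As actions are conditionally independent,
\[
U_{it}=\E_tQ_i(x_{it}),\qquad \E_t\nabla Q_{it}(x_{it})=\E_t\nabla Q_i(x_{it}),\qquad q_t=\E_tq.
\]

\noindent{\it Step 1: Individual optimality.} Let $\hat g=\max Q_{it}-Q_{it}(x_{it})$, so that $\E_t\hat g=g_{it}$. By~(\ref{strict}) and Lemma~\ref{period}(b),
\[
\hat g\geq Q_{it}(x^*(s_{it}))-Q_{it}(x_{it})\geq c|b_{it}|^2-C\big(\E_t|\tilde z_t|+u_{it}+1/n\big)|b_{it}|.
\]
Consequently,
\begin{equation}\label{b-bound}
\E_t|b_{it}|^2\leq C\big(g_{it}+\E_t|\tilde z_t|^2+u_{it}^2+1/n\big).
\end{equation}
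We also have
\begin{equation}\label{gradient}
|\nabla Q_{it}(x_{it})|\leq C\big(\sqrt{\hat g}+|b_{it}|^2\big).
\end{equation}
To see this, choose $r_0>0$ so that $X$ contains the ball of radius $2r_0$ around every $x^*(s)$. The function $Q_{it}$ has $C^2(X)$ norm at most $C$, so~(\ref{gradient}) is clear if $|b_{it}|>r_0$. Otherwise, adding a small fixed multiple of $\nabla Q_{it}(x_{it})$ to $x_{it}$ is feasible, and it gains at least $c|\nabla Q_{it}(x_{it})|^2$.\medskip

\noindent{\it Step 2: The linear system holds approximately.} Lemma~\ref{period}(c) and~(\ref{w-rec}) give $e_t\leq\alpha\E_te_{t+1}+Cq_t$. By the summation rule,
\begin{equation}\label{e-bound}
\|e\|\leq C(\|q\|+1),\qquad\|e^2\|\leq C(\|q^2\|+1).
\end{equation}
Let $\rho_t=\Theta(L\E_ty_{t+1}-My_t)$. We claim that
\begin{equation}\label{rho-bound}
|\rho_t|\leq C\big(q_t+\E_te_{t+1}+\sqrt{g_t}\big).
\end{equation}
By Lemma~\ref{period}(a), the first block of $L\E_ty_{t+1}-My_t$ is $O(q_t)$, and
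\begin{equation}\label{z-linear}
\E_t\tilde z_t=\zeta(m_t,a_t)+O(q_t).
\end{equation}
The third block is then $O(q_t)$ by~(\ref{w-rec}). For the second block, suppose first that every state has a share of at least $p_0/2$. Take $\E_t$ in Lemma~\ref{period}(d) and average over the players in one state. Then~(\ref{gradient}), (\ref{z-linear}), and Jensen's inequality give the bound in~(\ref{rho-bound}). If some share is smaller, then $q_t\geq p_0^2/4$ and~(\ref{rho-bound}) is trivial.

By~(\ref{normal}),
\begin{equation}\label{two-parts}
\E_ty^-_{t+1}=\Phi y_t^-+\rho_t^-,\qquad y_t^+=\Psi\E_ty^+_{t+1}-\rho_t^+ .
\end{equation}
Apply the summation rule to $|y_t^+|$, and use~(\ref{e-bound}) and~(\ref{rho-bound}). This gives
\begin{align}
\big\|\,|y^+|\,\big\|&\leq C\big(\|q\|+\|\sqrt g\|+1\big),\label{plus-one}\\
\big\|\,|y^+|^2\big\|+\big\|\,|\rho|^2\big\|&\leq C\big(\|q^2\|+B\big).\label{plus-two}
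\end{align}

\noindent{\it Step 3: Second moments.} Given ${\cal F}_t$, the vector $z_t$ is an average of independent bounded terms, so its variance is $O(1/n)$. The variance of $m_{t+1}$ is also $O(1/n)$. Indeed, given the actions, $m_{t+1}$ is such an average. Its mean given the actions moves by $O(1/n)$ when one action changes, and so has variance $O(1/n)$ by the Efron--Stein inequality.

Since $\pi y^-=m-\pi y^+$ and $\pi$ is one-to-one on $Y^-$, the conditional variance of $y^-_{t+1}$ is at most $C(1/n+\E_t|y^+_{t+1}|^2)$. With~(\ref{two-parts}), this yields
\[
\E_t|y^-_{t+1}|^2\leq\theta|y_t^-|^2+C\big(|\rho_t|^2+\E_t|y^+_{t+1}|^2+1/n\big).
\]
By the summation rule, (\ref{shift}), and~(\ref{plus-two}),
\begin{equation}\label{y-two}
\big\|\,|y|^2\big\|+\big\|\E_t|w_{t+1}|^2\big\|\leq C(\|q^2\|+B).
\end{equation}
By~(\ref{z-linear}), $\E_t|\tilde z_t|^2\leq C(|y_t|^2+q_t^2+1/n)$. Insert this, (\ref{b-bound}), and~(\ref{y-two}) into the definition of $q_t$ to get
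\begin{equation}\label{q-one}
\|q\|\leq C\big(\|q^2\|+\|\av{u_{it}^2}\|+B\big).
\end{equation}
It remains to absorb the first two terms on the right.\medskip

\noindent{\it Step 4: Continuation values are small unless an exit is likely.} Put $d_t=\E_t|\tilde z_t|+1/n$. Since $\Delta(s,x,z)\leq C|z-z^*|$, both $U_{it}$ and $|w_t|$ are at most $C\sum_{j\geq0}\alpha^j\E_td_{t+j}$. For a lower bound, let $\E_t^*$ refer to the law of the outcome when player $i$ uses $x^*(s_{it})$. Then
\[
-U_{it}\leq g_{it}-Q_{it}(x^*(s_{it}))\leq g_{it}+Cd_t+\alpha\E_t^*[-U_{i,t+1}].
\]
By Lemma~\ref{period}(b), there is a constant $C_0\geq1$ with $\E_t^*\leq C_0\E_t$ on nonnegative functions of the outcome. Iterate the last display $H$ times, starting from period $t+1$. Bound the final term by $C\alpha^H$, and change measure in the other terms only. Together with the upper bounds, this gives
\[
u_{it}+\E_t|w_{t+1}|\leq C\alpha^H+C\,C_0^H\sum_{j=1}^H\E_t\big(d_{t+j}+g_{i,t+j}\big).
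\]
Now $d_t\leq\eta+Cn^{-1/2}$ when $t<\tau$, and $d_t\leq C$ always. Given $\delta\in(0,1)$, first choose $H$ large, and then choose $\eta_0$ small and $n_0$ large. For $\eta\leq\eta_0$, $n\geq n_0$, and $t<\tau$, we obtain
\begin{equation}\label{small}
u_{it}+\E_t|w_{t+1}|+d_t\leq\delta+C_\delta\,r_{it},\qquad
r_{it}=\Prob_t(\tau\leq t+H)+\sum_{j=1}^H\E_tg_{i,t+j}.
\end{equation}
Here and below, $C_\delta$ may depend on $\delta$, while $C$ does not. At most $H$ periods $t$ satisfy $t<\tau\leq t+H$. Therefore
\begin{equation}\label{risk}
\|\av{r_{it}}\|\leq H+H(\|g\|+CH)\leq C_\delta B .
\end{equation}

\noindent{\it Step 5: Absorption.} For $t<\tau$, it follows from~(\ref{b-bound}), (\ref{small}), and boundedness that $q_t\leq C\delta+C_\delta(\av{r_{it}}+g_t)$. Multiplying by $q_t\leq C$ and using~(\ref{risk}), we get
\begin{equation}\label{q-two}
\|q^2\|\leq C\delta\|q\|+C_\delta B .
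\end{equation}
Next, $u_{it}\leq\E_t|w_{t+1}|+\E_t|e_{i,t+1}|$. Multiply by $2u_{it}$ and use $2u_{it}\E_t|w_{t+1}|\leq u_{it}^2+\E_t|w_{t+1}|^2$. For $t<\tau$, this and~(\ref{small}) give
\[
u_{it}^2\leq\E_t|w_{t+1}|^2+2u_{it}\,\E_t|e_{i,t+1}|
\leq\E_t|w_{t+1}|^2+2\delta\,\E_t|e_{i,t+1}|+C_\delta r_{it}.
\]
By~(\ref{shift}), (\ref{e-bound}), (\ref{y-two}), (\ref{risk}), and~(\ref{q-two}), we conclude that $\|\av{u_{it}^2}\|\leq C\delta\|q\|+C_\delta B$. So~(\ref{q-one}) becomes
\[
\|q\|\leq C\delta\|q\|+C_\delta B.
\]
Fix $\delta$ with $C\delta\leq1/2$. As $\|q\|$ is finite, $\|q\|\leq CB$, which contains the first claim. For the second, use~(\ref{plus-one}), the Cauchy--Schwarz bound $\|\sqrt g\|\leq N\sqrt\epsilon$, and the fact that $\epsilon\leq C$.\qed

\noindent{\bf Proof of Theorem~\ref{escape}: }Since $\pi Y^-$ is a proper subspace of $\R^S_0$, there is a nonconstant function $\ell$ on $S$ such that $\ell\cdot m=0$ for all $m\in\pi Y^-$. Thus
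\begin{equation}\label{obstruction}
|\ell\cdot m_{t+1}|=|\ell\cdot\pi y^+_{t+1}|\leq C|y^+_{t+1}|.
\end{equation}
Condition on ${\cal F}_t$ and the period-$t$ actions. Then $\ell\cdot m_{t+1}$ equals a constant $b$ plus an average $\xi$ of $n$ independent, centered, bounded variables. By (A2), each of them has variance at least $c$. So $\E\xi^2\geq c/n$ and $\E\xi^4\leq C/n^2$. By H\"older's inequality,
\[
\E|\xi|\geq(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\geq c/\sqrt n .
\]
Also $\E|\xi|\leq\E|b+\xi|+|b|\leq2\E|b+\xi|$. Hence $\E_t|\ell\cdot m_{t+1}|\geq c/\sqrt n$. Sum over $t<\tau$, and use~(\ref{obstruction}), (\ref{shift}), and Proposition~\ref{tracking}:
\[
\frac{c\,(N-1)}{\sqrt n}\leq C\Big(1+\frac Nn+N\sqrt\epsilon\Big).
\]
For large $n$, the term $CN/n$ is absorbed by the left-hand side. Dividing by $N$ gives~(\ref{tradeoff}).\qed

\noindent{\bf Proof of Theorem~\ref{feedback}: }The linear map $(m,a,w)\mapsto a-Fm$ vanishes on $Y^-$. Hence $|a_t-Fm_t|\leq C|y_t^+|$. Apply Proposition~\ref{tracking} with $\epsilon=0$ and divide by $N$.\qed

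\section{Technical Developments in Section~\ref{examples}}\label{app-examples}

Constants in this appendix may also depend on $\eta$. In the linear system we use the coordinates
\[
\bar m=m(1)-m(-1),\quad \bar a=\frac{a(1)+a(-1)}2,\quad w^c=\frac{w(1)+w(-1)}2,\quad w^d=\frac{w(1)-w(-1)}2 .
\]

\noindent{\bf Proof of Proposition~\ref{cournot}: }(i) Against a constant mean output $o$, a firm's value is $-\kappa so$ plus a constant. In either state, its only optimal action is the point of $X$ nearest to $-(1+\alpha\kappa)o/\beta$. Call this action $x$. Stationarity gives $\bar s=\bar x=x$ and $o=(1+\kappa)x$, which forces $x=0$. So the SE is unique, with $\sigma^*$ uniform and $v^*=0$. It is strict because $\Delta(s,x,z^*)=-\beta x^2/2$.

With $o_t=\kappa\bar m_t+\bar a_t$, system~(\ref{linear}) reads
\[
\bar m_{t+1}=\bar a_t,\qquad \beta a_t(s)=-o_t+\alpha w^d_{t+1},\qquad w_t^d=-\kappa o_t,\qquad w_t^c=\alpha w^c_{t+1}.
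\]
Hence $\chi(\lambda)$ is a nonzero multiple of $(1-\alpha\lambda)P(\lambda)$, where
\[
P(\lambda)=\alpha\kappa\lambda^2+(1+\beta+\alpha\kappa^2)\lambda+\kappa .
\]
The discriminant of $P$ exceeds $(1-\alpha\kappa^2)^2$, so its zeros are real and negative. Since $P(-1)=(\kappa-1)(1-\alpha\kappa)-\beta>0$, they lie on the same side of $-1$. Their product is $1/\alpha>1$, so both are below $-1$. Thus the SE is hyperbolic with $Y^-=\{0\}$, and so it is explosive.

(ii) Under $x^*$, states are independent and uniform across firms and periods. Hoeffding's inequality and a union bound give $\E\tau\geq e^{cn}$. A firm's continuation payoff is $-\kappa^2s'\bar s'$ plus a constant. Its mean does not depend on the firm's current action, because the other firms' next states are centered and independent of $s'$. So the gain from using $x$ is
\[
-\kappa x\Big(\bar s_t+\frac{s_{it}}n\Big)-\Big(\frac\beta2+\frac1n\Big)x^2\leq\frac{\kappa^2}{2\beta}\Big(|\bar s_t|+\frac1n\Big)^2 .
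\]
The right-hand side has mean $O(1/n)$ and is independent of the event $\{\tau\geq t\}$. Summing over $t$ gives $\E\sum_{t<\tau}g_t\leq C\,\E\tau/n$.

(iii) Suppose the other firms use the stated plan. By symmetry, their states stay uniform and their outputs have mean zero. They are also independent of firm $i$'s history. So firm $i$'s expected payoff in a period is $-(\kappa s+x)^2/n-\beta x^2/2$. This control problem is invariant under $(s,x)\mapsto(-s,-x)$, and hence both states have the same value. It is therefore optimal to maximize the current payoff, which gives $x=-2\kappa s/(2+\beta n)$. This action lies in $X$ for large $n$. In each period the $n$ states are independent and uniform, and $\bar x=O(1/n)$. The lifetime bound follows as in (ii).\qed

\noindent{\bf Proof of Proposition~\ref{sharp}: }With $v^*=0$ we have $\Delta(s,x,z^*)=-x^2/2$, so the SE is strict. System~(\ref{linear}) reads
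\[
\bar m_{t+1}=2\bar m_t+\bar a_t,\qquad a_t(s)=\alpha w^d_{t+1},\qquad w^d_t=0,\qquad w^c_t=\alpha w^c_{t+1}.
\]
The roots are $2$ and $1/\alpha$, so the SE is explosive.

Let $\gamma=1$ and $n\geq8$. We define a profile with three public modes, denoted $0$, $+$, and $-$. Play starts in mode $0$, where everyone uses $-G_t$, with $G_t=G(\bar s_t)$. With probability $|G_t|$, the next signal switches the mode to the sign of $-G_t$. The modes $\pm$ are permanent, and in them everyone uses $\pm1/2$. One player can move $\bar x$ by at most $1/8$, so in no mode can he change $f(\bar x)$.

In mode $\pm$, the value of state $s$ is $\pm s/\alpha+3/(8(1-\alpha))$. A player maximizes $-x^2/2\pm x$, so $\pm1/2$ is optimal.

In mode $0$, the prescribed actions make the next states independent and uniform. The value in this mode therefore depends only on $|G(\bar s)|$, and is an even function of $\bar s$. The sum of the other players' next states has a symmetric law. So the expectation of this value does not depend on the player's own next state. If he uses $x$, that state has mean $x+G_t$, and it matters only after a switch. Up to a constant, his objective is
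\[
-\frac{x^2}2+\alpha\,|G_t|\cdot\frac{\mbox{sign}(-G_t)}\alpha\,(x+G_t)=-\frac{x^2}2-G_t\,(x+G_t).
\]
This is maximized at $x=-G_t$, so the profile is an equilibrium. Given that a period is in mode $0$, it is followed by a switch with probability $\E|G_t|\leq2/\sqrt n$, and it has $|z_t-z^*|>\eta$ with probability at most $Ce^{-cn}$. Hence $\Prob(\tau\leq T)\leq CT/\sqrt n$ for all $T$, and $\E\tau\geq c\sqrt n$.

Now let $\gamma=0$. Every equilibrium uses $x=0$ throughout, since only this earns the highest possible payoff. For small $\eta$, we have $\E_t\bar s_{t+1}=2\bar s_t$ whenever $t<\tau$. Given ${\cal F}_t$, the next states are independent signs with a common mean in $[-1/8,1/8]$. By the Berry--Esseen theorem, $\Prob_t(|\bar s_{t+1}|\geq4/\sqrt n)\geq c$ for large $n$.

Suppose $t<\tau$ and this event occurs. The process $2^{-j}\bar s_{t+1+j}$, stopped when $t+1+j=\tau$, is a martingale whose increments have total variance at most $1/(3n)$. By Chebyshev's inequality, its modulus at $j=\lceil\log_2n\rceil$ is at least $2/\sqrt n$ with probability at least $11/12$. If the process had not been stopped by then, its modulus would be at most $1/n$. So from any $t<\tau$, an exit occurs within $\lceil\log_2n\rceil+1$ periods with probability at least $c$. This gives $\E\tau\leq C\log n$.\qed

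\end{document}
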